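\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{{\bf X}}
\newcommand{\y}{{\bf y}}
\newcommand{\w}{{\bf w}}
\newcommand{\e}{{\bf e}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ih}{\hat{\mathcal{I}}}
\newcommand{\res}[1]{{\bf r}^{(#1)}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Proof of the Residual Ratio Recovery Guarantees for OMP/OLS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal matching pursuit (OMP) and orthogonal least squares (OLS) can be operated without the sparsity or the noise level by inspecting ratios of successive residual norms. Kallummil and Kalyani gave recovery guarantees for two such rules, TF-IGP and RRT-IGP. In this article, we prove both guarantees from one application of the lower restricted isometry inequality and one application of Pythagoras' theorem. The hypotheses are unchanged, and the admissible noise level is at least as large as before. Both guarantees involve a positive lower bound on the ratios that follow the recovery of the support. We obtain such a bound from a single union bound. We also show that the explicit value originally claimed for it is false for general matrices, for both OMP and OLS.
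\end{abstract}

\section{Introduction}
Let $\y=\X\bbeta+\w$, where $\X\in\mathbb{R}^{n\times p}$ has unit norm columns, $n<p$, and $\bbeta$ has a nonempty support $\I$ of size $k_0$. The noise is either bounded, $\|\w\|\leq\epsilon_2$ with $\epsilon_2>0$, or Gaussian, $\w\sim\mathcal{N}({\bf 0},\sigma^2{\bf I}_n)$. A greedy algorithm such as OMP or OLS adds one column at a time to its support estimate. A user who knows neither $k_0$ nor the noise level must decide from the data which of these estimates to keep.

Kallummil and Kalyani \cite{source} base this decision on the factor $RR(k)$ by which the residual norm shrinks at step $k$. Their tuning free rule, TF-IGP, keeps the step with the smallest ratio. Their thresholding rule, RRT-IGP, keeps the last step whose ratio is below a threshold. The main result \cite[Thm.~2]{source} and its companion \cite[Thm.~3]{source} give noise levels below which these rules return the first estimate that contains $\I$.

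\subsection{Residual ratio rules: Prior art}
The proof in \cite[Apps.~B--D]{source} starts from a two sided restricted isometry inequality for projected submatrices, which it quotes from the literature. With it, every residual norm is bounded above and below in terms of the part of $\bbeta$ not yet selected. Consecutive unselected parts are then compared, and the resulting rational function is minimized. The later article \cite[Thm.~2]{rrm} states the result for OMP with the same signal dependent noise level. We know of no shorter proof in the literature.

The ratios that follow the recovery of $\I$ are the subject of \cite[Thm.~1]{source}. Part B2 of that theorem says that they are bounded away from zero in probability, and this is what the recovery theorems need. It is deduced there from part B1, an explicit threshold obtained by conditioning on the selected columns. Versions of B1 reappear in \cite{icml,rrm,grrt}.

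\subsection{Contribution of this article}
We prove \cite[Thms.~2 and 3]{source} at full strength, without quoting any lemma on restricted isometries. The idea is to track the error $d$ of the current least squares coefficients in place of the unselected part of $\bbeta$. Until $\I$ is covered, the squared residual norm is at least a multiple of $d^2$, while its latest decrease is at most a multiple of $d^2$. Thus $d$ cancels from the ratio. The projected isometry inequality, the upper isometry bound and the minimization all become unnecessary.

We prove B2 directly, with no conditioning. We do not prove B1, because it is false as stated (Proposition~\ref{prop:false}). Theorem~\ref{thm:tail} gives a valid replacement.

The division of the path into the steps before, at and after recovery comes from \cite{source}. So do the bound on the ratio at the recovery step and the use of the Beta law for fixed subspaces. Bounding the cost of deleting a column by its squared coefficient is a standard device for backward greedy methods; see \cite{zhang}. Covering all submodels at once is a familiar way to handle data dependent selection \cite{posi}.

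\subsection{Notations used}
All norms are Euclidean. We write $\X_t$ for column $t$ of $\X$, $\X_\J$ for the columns indexed by $\J$, and ${\bf P}_\J$ for the orthogonal projector onto their span. The standard basis vectors are $\e_j$. The largest and smallest values of $|\beta_j|$ over $j\in\I$ are $\beta_{max}$ and $\beta_{min}$, and $D=\beta_{max}/\beta_{min}$. The Beta law $\mathbb{B}(a,b)$ has distribution function $F_{a,b}$.

\subsection{Organization of this article}
Section~II fixes the setting. Sections~III and IV treat TF-IGP and RRT-IGP, and Section~V treats high SNR consistency. Theorems 1--4 are numbered like their counterparts in \cite{source}. The proof of the main result is Appendix~B.

\section{Matrix Qualifiers and Greedy Pursuits}
{\bf Definition 1:-} The restricted isometry constant $\delta_k$ is the least $\delta\geq0$ for which every ${\bf h}$ with at most $k$ nonzero entries obeys
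\begin{equation}\label{eq:rip}
(1-\delta)\|{\bf h}\|^2\leq\|\X{\bf h}\|^2\leq(1+\delta)\|{\bf h}\|^2 .
\end{equation}

{\bf Definition 2:-} Put $k_{max}=\lfloor(n+1)/2\rfloor$. A \emph{path} is a sequence of sets $\Ih_k=\{t_1,\dots,t_k\}$, $0\leq k\leq k_{max}$, whose distinct indices $t_j$ may depend on the data. Its residuals and residual ratios are
\[
\res{k}=({\bf I}_n-{\bf P}_{\Ih_k})\y,\qquad
RR(k)=\frac{\|\res{k}\|}{\|\res{k-1}\|}.
\]
Its recovery step $k_*$ is the least $k$ with $\I\subseteq\Ih_k$, or $\infty$ if there is none.

OMP chooses $t_k$ to maximize $|\X_t^T\res{k-1}|$, and OLS chooses it to minimize $\|\res{k}\|$. Every incremental greedy pursuit (IGP) in the sense of \cite{source} produces a path. The reproducibility property also required there is not needed here.

Ratios are computed for $1\leq k\leq K$, where $K\leq k_{max}$ is the last step with $\X_{\Ih_K}$ of full column rank and $\res{K-1}\neq{\bf 0}$.\footnote{In \cite{source} a final step with residual exactly zero is discarded. Such a step has probability zero in Gaussian noise when $n\geq2$. Discarding it does not affect our proofs unless it is step $k_*$ itself, as for $\w={\bf 0}$. In that case it must be kept for any rule to return it.} As in \cite{source}, we take $k_0\leq k_{max}$ and use one of the following assumptions on the algorithm.

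{\bf Assumption 1:-} For some $k_{sup}\in\{k_0,\dots,k_{max}\}$ and $\epsilon_{sup}>0$, the bound $\|\w\|<\epsilon_{sup}$ implies $k_*\leq k_{sup}$.

{\bf Assumption 2:-} Assumption 1 holds with $k_{sup}=k_0$. In this case $\epsilon_{sup}$ is called $\epsilon_{exact}$.

\section{Tuning Free Incremental Greedy Pursuits}
TF-IGP returns $\Ih_{\hat k_{TF}}$, where $\hat k_{TF}$ minimizes $RR(k)$ over $1\leq k\leq K$.

\subsection{Properties of $RR(k)$ for $k>k_*$}
After step $k_*$ the residual contains only noise, and a very small ratio is unlikely.

\begin{thm}\label{thm:tail}
Let the noise be Gaussian. For every $\X$, $\bbeta\neq{\bf 0}$, $\sigma>0$, every rule for choosing the path, and $0<\gamma\leq1$,
\begin{multline}\label{eq:tail}
\PP\big(RR(k)\leq\gamma\text{ for some }k_*<k\leq K\big)\\
\leq\sum_{k=2}^{k_{max}}\binom{p-1}{k-2}(p-k+1)\,F_{\frac{n-k}{2},\frac12}(\gamma^2).
\end{multline}
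If $0<\alpha<1$ and $\gamma=\alpha/(2p)$, the sum is at most $\alpha$.
\end{thm}
\begin{proof}
This is proved in Appendix~A.
\end{proof}

For $\Gamma>0$, define the event
\[
\G(\Gamma)=\{RR(k)\geq\Gamma\text{ for all }k_*<k\leq K\}.
\]
In \cite[Cor.~1]{source}, $\Gamma_{Alg}(\X)$ denotes a positive constant, independent of $\bbeta$ and $\sigma$, for which this event has high probability. Theorem~\ref{thm:tail} shows that such a constant exists at every confidence level. The recovery theorems of \cite{source} are statements on the event $\G(\Gamma_{Alg}(\X))$, which their proofs assume. We display this event in the statements and allow any $\Gamma$. In particular, one may use the best constant for the given matrix and algorithm.

\subsection{Superset and exact support recovery using TF-IGP}
Assume $\delta_{k_{sup}}<1$, and put
\begin{gather*}
s=\sqrt{1-\delta_{k_{sup}}},\\
\tilde\epsilon_{sig}=\frac{s^2\beta_{min}}{1+D+2s},\qquad
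\epsilon(\Gamma)=\frac{s\beta_{min}\Gamma}{1+\Gamma}.
\end{gather*}

\begin{thm}\label{thm:tf}
Let Assumption 1 hold, let $\Gamma>0$, and suppose that
\[
\|\w\|\leq\epsilon_2<\min\big(\epsilon_{sup},\tilde\epsilon_{sig},\epsilon(\Gamma)\big).
\]
On $\G(\Gamma)$, the unique minimizer of $RR(k)$ is $k_*$. Hence $\I\subseteq\Ih_{\hat k_{TF}}$ and $|\Ih_{\hat k_{TF}}|\leq k_{sup}$.
\end{thm}
\begin{proof}
This is proved in Appendix~B.
\end{proof}

Theorem~\ref{thm:tf} contains \cite[Thm.~2]{source}. The noise level $\epsilon_{\X}$ there is $\epsilon(\Gamma_{Alg}(\X))$, and the signal dependent level there is
\[
\epsilon_{sig}=\frac{s^2\beta_{min}}{s+\sqrt{1+\delta_{k_{sup}}}\,(2+D)}.
\]
This denominator is at least $s+2+D\geq1+D+2s$. Thus $\epsilon_{sig}\leq\tilde\epsilon_{sig}$, with strict inequality when $\delta_{k_{sup}}>0$. Taking $k_{sup}=k_0$ gives exact recovery.

\begin{corollary}\label{cor:tf}
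Let Assumption 2 hold and take $s=\sqrt{1-\delta_{k_0}}$. On $\G(\Gamma)$, TF-IGP returns $\I$ whenever $\|\w\|<\min(\epsilon_{exact},\tilde\epsilon_{sig},\epsilon(\Gamma))$.
\end{corollary}

\begin{remark}
The proof also works with $s$ equal to the smallest singular value of $\X_{\Ih_{k_*}}$. For $s=1$ and $\beta_{min}=1$ it gives $\tilde\epsilon_{sig}=1/(D+3)$, which is asymptotically sharp as $D\to\infty$. Indeed, let $\y=D\e_1+\e_2+\epsilon_2\e_3$ with $D>1$, and let the path select the columns $\e_1$ and then $\e_2$. We have
\[
RR(1)^2=\frac{1+\epsilon_2^2}{D^2+1+\epsilon_2^2},\qquad
RR(2)^2=\frac{\epsilon_2^2}{1+\epsilon_2^2},
\]
so $RR(1)<RR(2)$ as soon as $\epsilon_2>1/\sqrt{D^2-1}$.
\end{remark}

\section{Residual Ratio Threshold for IGP}
Given a threshold $\Gamma^{lb}>0$, RRT-IGP returns $\Ih_{\hat k_{RRT}}$, where $\hat k_{RRT}$ is the largest $k\leq K$ with $RR(k)<\Gamma^{lb}$.

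\begin{thm}\label{thm:rrt}
Let Assumption 1 hold, let $0<\Gamma^{lb}\leq\Gamma$, and suppose that
\[
\|\w\|\leq\epsilon_2<\min\big(\epsilon_{sup},\epsilon(\Gamma^{lb})\big).
\]
On $\G(\Gamma)$, we have $\hat k_{RRT}=k_*$. Hence $\I\subseteq\Ih_{\hat k_{RRT}}$ and $|\Ih_{\hat k_{RRT}}|\leq k_{sup}$.
\end{thm}
\begin{proof}
This is proved along with Theorem~\ref{thm:tf} in Appendix~B.
\end{proof}

This is \cite[Thm.~3]{source}, whose $\epsilon_{RRT}$ equals $\epsilon(\Gamma^{lb})$. Under Assumption 2 the returned set is again exactly $\I$.

\subsection{Selection of the threshold}
Any $\gamma$ that makes the sum in (\ref{eq:tail}) at most $\alpha$ is a valid threshold at level $\alpha$ for all matrices. Part B1 of \cite[Thm.~1]{source} claims the same for
\[
\Gamma^\alpha_{RRT}=\min_{1\leq k\leq k_{max}}
\sqrt{F^{-1}_{\frac{n-k}{2},\frac12}\Big(\frac{\alpha}{k_{max}(p-k+1)}\Big)},
\]
which has no binomial factor. Its proof applies the Beta law conditionally on $\Ih_{k-1}$. However, $\Ih_{k-1}$ depends on $\w$, and conditioning on it changes the law of $\w$. This effect is well known in selective inference; see \cite{lee} for OMP. Here it invalidates the conclusion.

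\begin{prop}\label{prop:false}
Let $q\geq2$, $m\geq3$, $n=2q+1$ and $p=qm+1$. There are a matrix $\X$ with unit norm columns and a $1$-sparse $\bbeta$ such that, for both OMP and OLS and all $0<\gamma\leq1$,
\begin{multline}\label{eq:false}
\liminf_{\sigma\to0}\PP\big(k_*=1,\ RR(k_{max})<\gamma\big)\\
\geq1-\frac{\pi^2q(q-1)}{4m^2\gamma^2}.
\end{multline}
For fixed $q$ and $0<\alpha<1$, and $\gamma=\Gamma^\alpha_{RRT}$, the right side tends to $1$ as $m\to\infty$.
\end{prop}
\begin{proof}
This is proved in Appendix~C.
\end{proof}

For example, take $n=5$, $p=10001$ and $\alpha=0.1$. The event that B1 bounds by $0.1$ has probability above $0.94$ for small $\sigma$. Inequality (\ref{eq:false}) also shows that, for fixed $\alpha$ and odd $n\geq5$, a threshold valid for all matrices is $O(1/p)$ along these values of $p$. The order in $p$ of the threshold in Theorem~\ref{thm:tail} is therefore correct.

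\begin{remark}
The step dependent thresholds for OMP in \cite[Thm.~2]{icml}, \cite[Lem.~2]{rrm} and \cite[Thm.~1]{grrt} are at least $\Gamma^\alpha_{RRT}$, so the example applies to them too. Its columns are highly coherent. It does not decide whether those thresholds are valid when $\delta_{k_0+1}<1/\sqrt{k_0+1}$.
\end{remark}

\section{High SNR Consistency of TF-OMP}
The remaining theorem of \cite{source} concerns TF-IGP applied to OMP, called TF-OMP. As in \cite{source}, Assumption 2 is supplied by a known guarantee for OMP with known sparsity. We use \cite[Thm.~1]{wen}: if $k_0\leq L$, $\delta_{L+1}<1/\sqrt{L+1}$ and
\[
\|\w\|<\epsilon_{exact}:=\tfrac12\big(1-\sqrt{L+1}\,\delta_{L+1}\big)\beta_{min},
\]
then the first $k_0$ steps of OMP select $\I$. This result is used nowhere else in this article.

\begin{thm}
Let $k_0\leq L$ and $\delta_{L+1}<1/\sqrt{L+1}$. In Gaussian noise, the probability that TF-OMP returns $\I$ tends to $1$ as $\sigma\to0$.
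\end{thm}
\begin{proof}
Fix $0<\alpha<1$. The number
\[
\epsilon_0=\min\big(\epsilon_{exact},\tilde\epsilon_{sig},\epsilon(\alpha/(2p))\big)
\]
is positive and does not depend on $\sigma$. By Theorem~\ref{thm:tail} and Corollary~\ref{cor:tf}, the probability of failure is at most $\alpha+\PP(\|\w\|\geq\epsilon_0)$. Let $\sigma\to0$ and then $\alpha\to0$.
\end{proof}

\section{Conclusion and Future Research}
The guarantees for TF-IGP and RRT-IGP follow once the residual and its latest decrease are measured against the same coefficient error. A lower bound on the later ratios holds for every matrix, but in the worst case it has order $1/p$. It would be useful to know which incoherence conditions justify the much larger thresholds used in practice.

\section*{Appendix A: Proof of Theorem~\ref{thm:tail}}
\begin{proof}
Fix $i\in\I$. If $k_*<k\leq K$, then $k\geq2$ and $\I\subseteq\Ih_{k-1}$. Hence $RR(k)$ is one of the ratios
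\[
R(\J,l)=\frac{\|({\bf I}_n-{\bf P}_{\J\cup\{l\}})\w\|}{\|({\bf I}_n-{\bf P}_{\J})\w\|},
\]
where $i\in\J$, $|\J|=k-1$ and $\X_{\J\cup\{l\}}$ has rank $k$. There are at most $\binom{p-1}{k-2}(p-k+1)\leq p^{k-1}$ such pairs.

For a fixed pair, choose an orthonormal basis adapted to the two nested subspaces. Then $R(\J,l)^2=U/(U+V)$ with independent $U\sim\chi^2_{n-k}$ and $V\sim\chi^2_1$. This ratio has law $\mathbb{B}(\frac{n-k}{2},\frac12)$, and the union bound gives (\ref{eq:tail}).

Let $c$ be the normalizing constant of the $\mathbb{B}(a,\frac12)$ density. For $0\leq x\leq1$,
\begin{equation}\label{eq:beta}
F_{a,\frac12}(x)=x^a\int_0^1\frac{c\,u^{a-1}}{\sqrt{1-xu}}\,du\leq x^a,
\end{equation}
since the integral increases with $x$ and equals $1$ at $x=1$. Also $n-k\geq k-1$ for $k\leq k_{max}$. The sum in (\ref{eq:tail}) is thus at most $\sum_{k\geq2}(p\gamma)^{k-1}$, which is at most $\alpha$ when $p\gamma=\alpha/2$.
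\end{proof}

\section*{Appendix B: Proof of Theorems~\ref{thm:tf} and \ref{thm:rrt}}
\begin{proof}
Keep the path fixed and divide $\y$, $\bbeta$, $\w$ and the noise levels by $\beta_{min}$. No ratio changes, so we may take $\beta_{min}=1$. In both theorems $k_*\leq k_{sup}$ and $\epsilon_2<s$. Put
\[
\theta=\frac{\epsilon_2}{s-\epsilon_2}.
\]
The condition $\epsilon_2<\epsilon(\Gamma)$ says exactly that $\theta<\Gamma$.

{\bf The recovery step.} Fix $0\leq k<k_*$. Let $\bb\in\mathbb{R}^p$ be the least squares coefficient vector supported on $\Ih_k$, and let $d=\|\bbeta-\bb\|$. Some index of $\I$ is missing from $\Ih_k$, so $d\geq1$. The vector $\bbeta-\bb$ is supported on $\Ih_{k_*}$, so (\ref{eq:rip}) gives
\begin{equation}\label{eq:lower}
\|\res{k}\|=\|\X(\bbeta-\bb)+\w\|\geq sd-\epsilon_2\geq(s-\epsilon_2)d .
\end{equation}
In particular $\|\res{k_*-1}\|\geq s-\epsilon_2>0$. As $\X_{\Ih_{k_*}}$ has full rank, $k_*\leq K$. The residual $\res{k_*}$ is a projection of $\w$, so $\|\res{k_*}\|\leq\epsilon_2$ and
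\[
RR(k_*)\leq\theta .
\]

{\bf Later steps.} Let $k_*<k\leq K$. In Theorem~\ref{thm:rrt} we have $RR(k_*)\leq\theta<\Gamma^{lb}\leq RR(k)$, which proves that theorem. In Theorem~\ref{thm:tf} we have $\theta<\Gamma\leq RR(k)$. It remains to show that the earlier ratios also exceed $\theta$.

{\bf Earlier steps.} Let $1\leq k<k_*$ and $t=t_k$, with $\bb$ and $d$ as above. Setting the entry $b_t$ to zero gives a vector supported on $\Ih_{k-1}$ with residual $\res{k}+b_t\X_t$. Least squares on $\Ih_{k-1}$ does at least as well. Since $\res{k}$ is orthogonal to the unit vector $\X_t$,
\[
\|\res{k-1}\|^2\leq\|\res{k}\|^2+b_t^2 .
\]
Moreover $|b_t|\leq|\beta_t|+d\leq(1+D)d$. Divide by $\|\res{k}\|^2$ and use (\ref{eq:lower}). The factor $d$ cancels, leaving
\[
\frac{1}{RR(k)^2}\leq1+\Big(\frac{1+D}{s-\epsilon_2}\Big)^2 .
\]
The hypothesis $\epsilon_2<\tilde\epsilon_{sig}$ reads $(1+D)\epsilon_2<(s-\epsilon_2)^2-\epsilon_2^2$, that is,
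\[
\frac{1+D}{s-\epsilon_2}<\frac1\theta-\theta .
\]
In particular $\theta<1$, and
\[
\frac{1}{RR(k)^2}<1+\Big(\frac1\theta-\theta\Big)^2
=\frac1{\theta^2}-1+\theta^2<\frac1{\theta^2}.
\]
Thus $RR(k)>\theta\geq RR(k_*)$ for every $k\neq k_*$.
\end{proof}

\section*{Appendix C: Proof of Proposition~\ref{prop:false}}
\begin{proof}
Here $k_{max}=q+1$. Split the first $2q$ coordinates into $q$ orthogonal planes. The columns of $\X$ are $\e_n$ and the vectors
\[
\cos(j\pi/m)\,\e_{2i-1}+\sin(j\pi/m)\,\e_{2i},
\]
for $1\leq i\leq q$ and $0\leq j<m$. Every line through the origin in one of the planes is within angle $\eta=\pi/(2m)$ of a column. Let $\bbeta$ have coefficient $1$ on the column $\e_n$ and $0$ elsewhere.

Let ${\bf u}_i$ be the component of $\w$ in plane $i$, and put
\[
Z=\sum_{i=1}^q\|{\bf u}_i\|^2,\qquad M=\min_i\frac{\|{\bf u}_i\|^2}{Z}.
\]
Suppose that
\begin{equation}\label{eq:event}
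|1+w_n|>\sqrt Z\quad\text{and}\quad M>\frac{\sin^2\eta}{\gamma^2}.
\end{equation}
By the first condition, both algorithms begin with $\e_n$, so $k_*=1$.

We claim that each of the next $q$ steps selects, in some unused plane $i$, a column best aligned with ${\bf u}_i$. Suppose this has held so far. The selected columns are then orthonormal, and the residual splits over the planes. The best column in an unused plane has squared correlation at least $MZ\cos^2\eta$ with the residual. For every column in an unused plane, the squared correlation equals the decrease in squared residual norm that its selection causes. In a used plane $j$, the residual component has squared norm at most
\[
\|{\bf u}_j\|^2\sin^2\eta\leq(1-M)Z\sin^2\eta .
\]
This bounds both the squared correlation and the decrease for every column in that plane. Since $M>\sin^2\eta$, we have $M\cos^2\eta>(1-M)\sin^2\eta$. The claim follows for both OMP and OLS.

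One plane is unused after step $q$, and none after step $q+1$. Hence $\|\res{q}\|^2\geq MZ$ and $\|\res{q+1}\|^2\leq Z\sin^2\eta$. It follows that $K=k_{max}$ and
\[
RR(k_{max})\leq\frac{\sin\eta}{\sqrt M}<\gamma .
\]

The first condition in (\ref{eq:event}) has probability tending to $1$ as $\sigma\to0$. Each $\|{\bf u}_i\|^2/Z$ has law $\mathbb{B}(1,q-1)$, whose density is at most $q-1$. The second condition therefore fails with probability at most $q(q-1)\eta^2/\gamma^2$. This proves (\ref{eq:false}).

Finally, $n-k\geq2$ for all $k\leq k_{max}$, so (\ref{eq:beta}) gives $F^{-1}_{\frac{n-k}{2},\frac12}(x)\geq x$. Hence $(\Gamma^\alpha_{RRT})^2\geq\alpha/((q+1)p)$. For $\gamma=\Gamma^\alpha_{RRT}$, the right side of (\ref{eq:false}) is then at least
\[
1-\frac{\pi^2q(q^2-1)(qm+1)}{4\alpha m^2}.
\]
This tends to $1$ as $m\to\infty$. It exceeds $0.94$ for $q=2$, $m=5000$ and $\alpha=0.1$.
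\end{proof}

\end{document}
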